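\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\g{\gamma}
\def\Ob{\overline\Omega}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Mean Field Games with state constraints: vanishing viscosity need not select a solution of the PDE system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mild solutions of a Mean Field Game with state constraints are known to solve a continuity equation with a continuous vector field. We ask whether a small noise can sharpen this description. For the quadratic Lagrangian, in every dimension $n\ge2$, we construct a game with $C^\infty$ data and a monotone coupling in which it cannot. For every absolutely continuous initial distribution supported in a certain set, the mild solutions form an infinite-dimensional family, and each of them is a limit of the viscous equilibria along some sequence of viscosities. The proof rests on an expansion of the viscous value function to order $\e^{2/3}$. For costs that do not depend on the population, this expansion also identifies a functional which the noise does minimize.
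\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of a continuum of small players. When the players move deterministically and pay $|v|^2/2$ for their velocity, the value function $u$ and the distribution $m$ of the population are expected to satisfy
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu+\frac12|Du|^2=F(x,m(t)),\\
\partial_tm-{\rm div}(mDu)=0,\\
m(0)=m_0,\qquad u(T,x)=G(x,m(T)).
\end{cases}
\end{equation}

Suppose that the players must stay in the closure of a smooth bounded domain $\Omega\subset\R^n$. For this problem Cannarsa and Capuani \cite{CC} defined \emph{mild solutions}, by means of measures on optimal arcs. Cannarsa, Capuani and Cardaliaguet \cite{CCC} then gave a meaning to \eqref{mfg}. They proved that $u$ is locally semiconcave with modulus $r^{1/2}$, and deduced that
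\begin{equation}\label{ce}
\partial_tm+{\rm div}(Vm)=0\qquad\text{in }(0,T)\times\Ob
\end{equation}
for a bounded continuous field $V$, which $u$ determines on the support of $m$.

The modulus $r^{1/2}$ is known to be optimal \cite{ABC}. It remains to ask whether \eqref{ce} can be improved to a statement that determines $m$. In the whole space, with $C^2$ data and $m_0$ absolutely continuous, $u$ does determine $m$, since almost every player has a single optimal arc \cite{Ca}. Under constraints, optimal arcs merge and branch along the boundary \cite{ABB,CJ}, and this uniqueness is lost, as observed in \cite{CC}. The usual remedy is to add noise and let it vanish. The stochastic version of a state constraint \cite{LL89} leads to
\begin{equation}\label{visc}
\begin{cases}
-\partial_tu^\e-\frac\e2\Delta u^\e+\frac12|Du^\e|^2=F(x,m^\e(t)),\qquad u^\e\to+\infty\ \text{ at }\partial\Omega,\\
\partial_tm^\e-\frac\e2\Delta m^\e-{\rm div}(m^\e Du^\e)=0,
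\end{cases}
\end{equation}
with the same initial and terminal conditions. One may hope that $m^\e$ converges, and that its limit reveals an admissibility condition missing from \eqref{ce}.

Our main result (Theorem \ref{main}) is a counterexample. For every $n\ge2$ we construct a smooth domain, a compact set $K\subset\Omega$ with nonempty interior, and a smooth monotone terminal coupling $G$, with $F=0$. For every absolutely continuous $m_0$ supported in $K$, the viscous equilibrium is unique and $u^\e\to u$, but
\[
\{\text{cluster points of $m^\e$ as $\e\to0$}\}=\{m:\ (u,m)\text{ is a mild solution}\},
\]
and this set is infinite-dimensional. All its elements solve \eqref{ce} with the same field $V$. Thus, in this game, no condition satisfied by viscous limits can exclude a single one of the solutions considered in \cite{CCC}. The same happens, for suitable $T$, $K$ and smooth costs independent of $m$, in every smooth bounded simply connected planar domain, including the disc (Theorem \ref{planar}).

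Branching alone does not produce such an example, because the noise does distinguish between optimal arcs. Let $\lambda_\g\ge0$ be the size of the force that the boundary exerts on an optimal arc $\g$, and let $-a=-2.338\ldots$ be the largest zero of the Airy function ${\rm Ai}$. Set
\begin{equation}\label{Theta}
\Theta(\g)=2^{-1/3}a\int_0^T\lambda_\g(t)^{2/3}\,dt .
\end{equation}
For smooth costs independent of $m$, in any smooth bounded domain of dimension $n\ge2$, we prove that
\begin{equation}\label{exp}
u^\e(0,x)=u(0,x)+\e^{2/3}\min\{\Theta(\g):\g\text{ optimal from }x\}+o(\e^{2/3})\qquad(x\in\Omega),
\end{equation}
and that the noisy trajectories concentrate on the arcs which attain this minimum (Theorem \ref{sel}). For such costs, the notion of mild solution can therefore be refined by minimizing $\Theta$. Our example shows that vanishing viscosity need not provide anything more. It is built on a fork whose two branches have the same cost and the same value of $\Theta$.

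The functional $\Theta$ comes from diffraction theory. For the heat kernel outside a strictly convex body, a term of this form goes back to Buslaev \cite{Bu}, and was established by Ikeda and Kusuoka \cite{IK} and Hsu \cite{Hs}; see also \cite{FS}. What we add is a version with a potential, arbitrary contact sets and arbitrarily degenerate families of minimizers, which the example requires. By \eqref{exp}, the error $u^\e-u$ can be exactly of order $\e^{2/3}$. This may be compared with the optimal rate $\e|\log\e|$ in the whole space \cite{CD}, and with the bounds of order $\sqrt\e$ for stationary constrained problems in \cite{HT}. Rates for unconstrained games are studied in \cite{CG}.

Failure of selection by viscosity is known for transport by rough divergence-free fields \cite{CCS}, and for stationary Hamilton--Jacobi equations (see \cite{MNT} and the construction of Liu, Tran and Yu used there). In our example the data are smooth, $u^\e$ converges, and the rough field is created by the constraint. The device of nested wells which prevail in turn is borrowed from the theory of Gibbs measures at low temperature \cite{ER,CR}. We treat neither reflecting noise nor general Lagrangians. Our terminal cost is not analytic, and we do not know whether analytic data restore convergence.

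Section 2 collects facts about constrained minimizers and the viscous problem. Section 3 contains the proof of \eqref{exp}, and Section 4 the examples. Two lemmas on minimizers are proved in the Appendix.

\section{Preliminaries}

Throughout, $n\ge2$ and $\Omega\subset\R^n$ is a bounded connected open set with $C^\infty$ boundary. We write $C_b^\infty$ for smooth functions which are bounded together with each of their derivatives. We fix $\rho_0>0$ and $b\in C_b^\infty(\R^n)$ such that $\Omega=\{b>0\}$ and $b$ is the signed distance from $\partial\Omega$ on $\{|b|\le\rho_0\}$. The running cost $F\in C_b^\infty([0,T]\times\R^n)$ will never depend on $m$. Terminal costs are bounded and Lipschitz. The path space $C([0,T];\R^n)$ carries the uniform norm $\|\cdot\|$, and $e_t(\g)=\g(t)$.

\subsection{Constrained minimizers}

For arcs with values in $\Ob$, set
\[
A[\g]=\int_0^T\Big(\frac12|\dot\g|^2+F(t,\g)\Big)dt,\qquad J_G[\g]=A[\g]+G(\g(T)).
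\]
Let $u_G(x)$ be the minimum of $J_G$ under the condition $\g(0)=x$, and let $\Gamma_G[x]$ be the set of minimizers. We call an arc \emph{minimizing} on $[t_1,t_2]$ if it minimizes the action over that interval among the arcs in $\Ob$ with the same endpoints. For a $C^1$ arc, we define
\[
q_\g=\langle D^2b(\g)\dot\g,\dot\g\rangle+\langle Db(\g),DF(t,\g)\rangle,\qquad
\lambda_\g=q_\g^+\,\mathbf 1_{\{b(\g)=0\}} .
\]
Note that $\lambda_\g$ is upper semicontinuous. The next lemma is the classical fixed-endpoint counterpart of \cite[Theorem 2.1]{CCC}.

\begin{lemma}\label{reg}
A minimizing arc $\g$ is of class $C^{1,1}$, its speed is Lipschitz with constant $\|DF\|_\infty$, and
\begin{equation}\label{EL}
\ddot\g=DF(t,\g)-\lambda_\g Db(\g),\qquad \frac{d^2}{dt^2}\,b(\g)=q_\g\mathbf 1_{\{b(\g)>0\}}\qquad\text{a.e.}
\end{equation}
\end{lemma}

Hence, on a fixed interval, minimizing arcs with bounded action form a precompact set in $C^1$. Their limits are minimizing, because the minimal action is continuous in the endpoints. In particular, $\Gamma_G[x]$ is compact in $C^1$.

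\begin{lemma}\label{stab}
Let $\g$ be minimizing on $[t_1,t_2]$, and let $\mathcal I_\g$ be the interior in $\R$ of $\{\lambda_\g>0\}$. Then $\{\lambda_\g>0\}\setminus\mathcal I_\g$ is countable. Moreover, if minimizing arcs $\g_j$ converge to $\g$ in $C^1$, then:
\begin{enumerate}
\item[(a)] for every continuous function $\Lambda>\lambda_\g$, one has $\lambda_{\g_j}\le\Lambda$ for large $j$;
\item[(b)] on each compact subset of $\mathcal I_\g$, one has $b(\g_j)=0$ for large $j$, and $\lambda_{\g_j}\to\lambda_\g$ uniformly;
\item[(c)] $\int\lambda_{\g_j}^{2/3}\,dt\to\int\lambda_\g^{2/3}\,dt$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix. By (c), $\Theta$ attains its minimum on $\Gamma_G[x]$.

Let $\g$ be minimizing on $[t_1,t_2]$ and let $z$ be any continuous path. We integrate by parts and use \eqref{EL}, Taylor's formula and the identity $\lambda_\g b(\g)=0$. This gives
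\begin{equation}\label{taylor}
\int_{t_1}^{t_2}\langle\dot\g,dz\rangle+\int_{t_1}^{t_2}\big[F(t,\g+z)-F(t,\g)\big]dt
=\Big[\langle\dot\g,z\rangle\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\lambda_\g\, b(\g+z)\,dt+\mathcal R,
\end{equation}
where $|\mathcal R|\le C_0\int|z|^2dt$ and $C_0$ depends only on $\Omega$, $F$ and a bound for $|\dot\g|$. In particular, an admissible arc $\g+z$ with the same endpoints has action at least that of $\g$ plus $\int(\frac12|\dot z|^2-C_0|z|^2)$. By Wirtinger's inequality,
\begin{equation}\label{uniq}
\g\text{ is the only minimizing arc with its endpoints if }2C_0(t_2-t_1)^2<\pi^2 .
\end{equation}

\subsection{The viscous problem}

Let $B$ be a standard Brownian motion, $x\in\Omega$ and $X=x+\sqrt\e B$. For a Borel set $\mathcal A$ of paths, put
\[
\mathcal Z^\e_G(x;\mathcal A)=\E\Big[\exp\Big(-\frac1\e\int_0^TF(t,X_t)\,dt-\frac1\e G(X_T)\Big);\ X\in\mathcal A,\ X([0,T])\subset\Omega\Big].
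\]
Write $\mathcal Z^\e_G(x)$ for the total mass, and set
\[
u^\e_G(x)=-\e\log\mathcal Z_G^\e(x),\qquad P^\e_{G,x}(\mathcal A)=\mathcal Z^\e_G(x;\mathcal A)/\mathcal Z^\e_G(x).
\]
This is the Hopf--Cole solution of the stochastic problem with state constraints. Indeed, let $dX=\xi\,dt+\sqrt\e\,dB$ be any controlled process which starts from $x$ and stays in $\Omega$. The entropy of its law relative to that of $x+\sqrt\e B$ is at most $\frac1{2\e}\E\int|\xi|^2$ (see \cite{Le}). By Jensen's inequality,
\begin{equation}\label{var}
u^\e_G(x)\le\E\Big[\int_0^T\Big(\frac12|\xi_t|^2+F(t,X_t)\Big)dt+G(X_T)\Big],
\end{equation}
and equality forces $X$ to have law $P^\e_{G,x}$. Starting at time $t$ instead of $0$ gives a function $u^\e(t,x)$ which solves the first equation of \eqref{visc}. The measure $P^\e_{G,x}$ is the law of the diffusion with drift $-Du^\e$, for which equality holds in \eqref{var}.

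We also use the upper bound given by Schilder's theorem and Varadhan's lemma \cite{DZ}:
\begin{equation}\label{ldp}
\limsup_{\e\to0}\ \e\log\mathcal Z^\e_G(x;\mathcal A)<-u_G(x)\quad\text{if $\mathcal A$ is closed and }\mathcal A\cap\Gamma_G[x]=\emptyset .
\end{equation}

\section{The Airy correction to the value function}

In this section we determine which optimal arcs survive a small noise. We let the terminal cost vary with $\e$, as it does in a coupled game.

\begin{theorem}\label{sel}
Under the assumptions of Section 2, let $x\in\Omega$.
\begin{enumerate}
\item[(i)] As $\e\to0$, one has $\displaystyle u^\e_G(x)=u_G(x)+\e^{2/3}\min_{\Gamma_G[x]}\Theta+o(\e^{2/3})$.
\item[(ii)] Let $\e_j\to0$, and let $G_j\to G$ uniformly, with bounded Lipschitz constants. Suppose that $\g_j\in\Gamma_{G_j}[x]$ converge uniformly to $\g$. Then $P^{\e_j}_{G_j,x}(\mathcal U)\to1$ for every open set of paths
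\[
\mathcal U\supset\{\g'\in\Gamma_G[x]:\ \Theta(\g')\le\Theta(\g)\}.
\]
\end{enumerate}
\end{theorem}

Taking $G_j=G$ and using dominated convergence, we obtain a criterion for the convergence of $m^\e$.

\begin{corollary}\label{conv}
Let $G$ be independent of $m$ and let $m_0(\partial\Omega)=0$. Suppose that, for $m_0$-a.e.\ $x$, the functional $\Theta$ has a unique minimizer $\g_x$ in $\Gamma_G[x]$. Then $\int P^\e_{G,x}\,m_0(dx)$ converges narrowly to $\int\delta_{\g_x}\,m_0(dx)$.
\end{corollary}

\subsection{Proof of Theorem \ref{sel}}

We prove two lemmas. The first constructs a good control, and the second bounds the weight of the paths near a given optimal arc.

\begin{lemma}\label{upper}
In the setting of Theorem \ref{sel}(ii),
\[
\limsup_{j\to\infty}\ \e_j^{-2/3}\big(u^{\e_j}_{G_j}(x)-u_{G_j}(x)\big)\le\Theta(\g).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{reg}, $\g_j\to\g$ in $C^1$. Fix $\delta\in(0,1)$ and write $\e=\e_j$.

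The bottom of the Dirichlet spectrum of $-\Delta+\zeta_1$ in the half-space $\{\zeta_1>0\}$ is $a$. So there is a ball $U$, with closure in this half-space, whose first eigenvalue satisfies $a_U<a+\delta$. Let $\varphi>0$ be the corresponding eigenfunction, with $\int\varphi^2=1$. The diffusion $d\zeta=D\log\varphi(\zeta)\,ds+dW$ never leaves $U$ and has invariant density $\varphi^2$ (see \cite{Pi}). We take it stationary, so that at all times
\begin{equation}\label{ray}
\E\big[|D\log\varphi(\zeta)|^2+\zeta_1\big]=a_U .
\end{equation}

Since $\lambda_\g$ is upper semicontinuous, there is a smooth function $\Lambda>\lambda_\g$ such that $\int\Lambda^{2/3}<\int\lambda_\g^{2/3}+\delta$. Put $w=(2\Lambda)^{-1/3}$. Raising $\Lambda$ on a very short final interval, we may assume that $w(T)\sup_U|\zeta|\le\delta$.

As $n\ge2$, there is a Lipschitz unit vector $\mathsf n(t)$ which equals $Db(\g(t))$ whenever $b(\g(t))\le\rho_0/2$. Choose Lipschitz orthogonal matrices $R(t)$ with first column $\mathsf n(t)$, for instance by solving $\dot R=(\dot{\mathsf n}\mathsf n^\top-\mathsf n\dot{\mathsf n}^\top)R$. Let $t_0\in(0,T)$ be such that $\g([0,t_0])\subset\Omega$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[t_0,T]$. Define
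\[
\tilde z(t)=\e^{2/3}w(t)R(t)\,\zeta\Big(\e^{-1/3}\int_0^tw^{-2}\Big),\qquad z=\tilde z-\chi\tilde z(0),\qquad X=\g_j+z .
\]
Then $X_0=x$ and $z=O(\e^{2/3})$. For a Brownian motion $B$, we have
\[
dz=\xi\,dt+\sqrt\e\,dB,\qquad \xi=\e^{1/3}w^{-1}R\,D\log\varphi(\zeta)+O(\e^{2/3}).
\]
Here and below, the error terms are bounded deterministically and uniformly in $t$.

We check that $X$ stays in $\Omega$ for large $j$. This is clear at times when $t\le t_0$ or $b(\g(t))\ge\rho_0/2$. At all other times,
\[
b(X)=b(\g_j)+\e^{2/3}w\,(\zeta_1+o(1))>0,
\]
because $\inf_U\zeta_1>0$. The same formula and Lemma \ref{stab}(a) give $\lambda_{\g_j}b(X)\le\e^{2/3}\Lambda w(\zeta_1+o(1))$ on $[0,T]$.

We now insert $X$ in \eqref{var} and apply \eqref{taylor}, noting that $\E\int\langle\dot\g_j,\xi\rangle dt=\E\int\langle\dot\g_j,dz\rangle$. We obtain
\[
u^\e_{G_j}(x)-u_{G_j}(x)\le\E\int_0^T\Big(\frac12|\xi|^2+\lambda_{\g_j}b(X)\Big)dt+C\,\E|z(T)|+O(\e^{4/3}),
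\]
with $C$ independent of $j$ and $\delta$. Since $\frac12w^{-2}=\Lambda w=2^{-1/3}\Lambda^{2/3}$, identity \eqref{ray} bounds the right-hand side by
\[
\e^{2/3}\Big(2^{-1/3}a_U\int_0^T\Lambda^{2/3}dt+C\delta+o(1)\Big).
\]
It remains to let $j\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{lower}
Let $x\in\Omega$, $\bar\g\in\Gamma_G[x]$ and $\delta,L>0$. There are an open neighborhood $\mathcal N$ of $\bar\g$ and $\e_0>0$ such that
\[
\mathcal Z^\e_{G'}(x;\mathcal N)\le\exp\Big(-\frac{u_{G'}(x)}\e-\frac{\Theta(\bar\g)-\delta}{\e^{1/3}}\Big)
\]
for every $\e<\e_0$ and every $L$-Lipschitz terminal cost $G'$.
\end{lemma}

\begin{proof}
It suffices to prove the estimate with $C\delta$ in place of $\delta$, for $\delta<1$. We shall choose small numbers $\beta$, $\tau=T/N$ and $\rho$, in this order. Constants $C$ depend only on $\Omega,F,T,\bar\g$, and constants $C_\delta$ also on $\delta$. Constants $C'$ may depend on all the parameters, but not on $\e$ or $G'$.

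\smallskip\noindent\underline{Step 1. Broken minimizers.}
Let $t_i=i\tau$. Given $x_1,\dots,x_N\in\Ob$ with $|x_i-\bar\g(t_i)|\le\rho$, let $\g$ minimize $A$ under the conditions $\g(0)=x$ and $\g(t_i)=x_i$. If $\tau$ is small, \eqref{uniq} applies to $\bar\g$ on each interval $[t_i,t_{i+1}]$. By compactness, all such arcs $\g$ converge to $\bar\g$ in $C^1$ on each of these intervals as $\rho\to0$. In particular, we may assume that $|\dot\g|\le C$.

By Lemma \ref{stab}, there are finitely many disjoint compact intervals $I_l\subset\mathcal I_{\bar\g}$, containing no $t_i$, and numbers $0<\ell_l<\min_{I_l}\lambda_{\bar\g}$ such that
\begin{equation}\label{riem}
\sum_l\ell_l^{2/3}|I_l|\ge\int_0^T\lambda_{\bar\g}^{2/3}dt-\delta .
\end{equation}
By part (b) of that lemma, for $\rho$ small each of the arcs $\g$ satisfies
\begin{equation}\label{contact}
b(\g)=0\quad\text{and}\quad\lambda_\g\ge\ell_l\qquad\text{on }I_l .
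\end{equation}
We set $\mathcal N=\{X:|X(t_i)-\bar\g(t_i)|<\rho\text{ for all }i\}$.

\smallskip\noindent\underline{Step 2. Change of measure.}
The paths in $\mathcal N$ which stay in $\Omega$ are covered by at most $C'\e^{-nN}$ cells of the form $\{|X(t_i)-x_i|\le\e,\ 1\le i\le N\}$, with $x_i$ as in Step 1. Fix one cell and the corresponding arc $\g$. From now on $X=\g+\sqrt\e B$.

We apply the Cameron--Martin formula, and then \eqref{taylor} on each $[t_i,t_{i+1}]$ with $z=\sqrt\e B$. On the cell, the boundary terms and the difference $G'(X_T)-G'(\g(T))$ are at most $C'\e$ in absolute value. Also $J_{G'}[\g]\ge u_{G'}(x)$. Therefore
\begin{equation}\label{cell}
\mathcal Z^\e_{G'}(x;\text{cell})\le C'e^{-u_{G'}(x)/\e}\,
\E\Big[\exp\Big(-\frac1\e\int_0^T\lambda_\g b(X)\,dt+C\|B\|^2\Big);\ \mathcal E\Big],
\end{equation}
where $\mathcal E$ is the event that $X$ stays in $\Omega$ and $|B(t_i)|\le1$ for all $i$. On $\mathcal E$ the integral is nonnegative. We split the expectation according to whether $\|B\|$ exceeds $\beta\e^{-1/6}$.

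\smallskip\noindent\underline{Step 3. Large fluctuations.}
Let $M=\max_i\sup_{[t_i,t_{i+1}]}|B-B(t_i)|$. Then $\mathbb P(M>r)\le C'e^{-r^2/(2n\tau)}$, so $\E\,e^{M^2/(4n\tau)}\le C'$. On $\mathcal E$ we have $\|B\|^2\le2+2M^2$. Hence, if $16n\tau C\le1$,
\[
\E\big[e^{C\|B\|^2};\ \mathcal E,\ \|B\|>\beta\e^{-1/6}\big]\le C'\exp\Big(-\frac{\beta^2}{16n\tau}\,\e^{-1/3}\Big).
\]
Given $\beta$, we take $\tau$ so small that $\beta^2/(16n\tau)\ge\Theta(\bar\g)$.

\smallskip\noindent\underline{Step 4. Small fluctuations.}
For $r\ge0$ let $\phi(r)={\rm Ai}(r-a+\delta/2)+c$, with $c>0$. Since ${\rm Ai}''(r)=r\,{\rm Ai}(r)$,
\[
(r-a+\delta)\phi-\phi''=\frac\delta2\,{\rm Ai}(r-a+\delta/2)+c\,(r-a+\delta).
\]
We fix $c=c(\delta)$ so small that this is nonnegative on $[0,\infty)$. Moreover, $c\le\phi\le C_\delta$ and $|\phi'|\le C_\delta\phi$.

Fix $I_l=[s_1,s_2]$, and put
\[
Y=(2\ell_l)^{1/3}\e^{-2/3}b(X),\qquad h=2^{-1/3}\ell_l^{2/3}\e^{-1/3},
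\]
so that $\ell_lb(X)/\e=hY$. Stop $Y$ at the first time in $I_l$ at which $X\notin\Omega$ or $|B|>\beta\e^{-1/6}$. Let $\mathcal E_l$ be the event that neither occurs on $I_l$.

Before stopping, $|X-\g|\le\beta\e^{1/3}$. By \eqref{contact}, for small $\e$ we then have $|Db(X)|=1$ and $|\langle Db(X),\dot\g\rangle|\le C\beta\e^{1/3}$. So $Y$ has quadratic variation $2h\,dt$, and its drift is bounded by $C\beta\e^{-1/3}$. By It\^o's formula, the stopped process
\[
\phi(Y_t)\exp\Big(-\int_{s_1}^t\big[h(Y_s-a+\delta)+C_\delta\beta\e^{-1/3}\big]ds\Big)
\]
is a nonnegative supermartingale. It follows that
\[
\E\Big[\mathbf 1_{\mathcal E_l}\exp\Big(-\frac{\ell_l}\e\int_{I_l}b(X)\,dt\Big)\,\Big|\,\mathcal F_{s_1}\Big]
\le C_\delta\exp\Big(-\big[h(a-\delta)-C_\delta\beta\e^{-1/3}\big]|I_l|\Big).
\]
We condition successively on the intervals $I_l$, and use \eqref{riem} and \eqref{contact}. The event $\{\|B\|\le\beta\e^{-1/6}\}$ then contributes at most
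\[
C'\exp\Big(-\big[\Theta(\bar\g)-C\delta-C_\delta\beta T-C\beta^2\big]\e^{-1/3}\Big)
\]
to the expectation in \eqref{cell}. We choose $\beta$ so that $C_\delta\beta T+C\beta^2\le\delta$. Finally, we add the bound of Step 3 and sum over the cells. Their number is polynomial in $1/\e$, so it is absorbed by a factor $\exp(\delta\e^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sel}]
The upper bound in (i) is Lemma \ref{upper}, applied to a minimizer of $\Theta$. For the lower bound, cover the compact set $\Gamma_G[x]$ by finitely many neighborhoods given by Lemma \ref{lower}, and apply \eqref{ldp} to the complement of their union.

For (ii), each $\bar\g$ in the compact set $\Gamma_G[x]\setminus\mathcal U$ satisfies $\Theta(\bar\g)>\Theta(\g)$. Apply Lemma \ref{lower} with $2\delta=\Theta(\bar\g)-\Theta(\g)$ and $G'=G_j$. Dividing by the lower bound for $\mathcal Z^{\e_j}_{G_j}(x)$ given by Lemma \ref{upper}, we get $P^{\e_j}_{G_j,x}(\mathcal N)\to0$. Finitely many of these neighborhoods, together with $\mathcal U$, cover $\Gamma_G[x]$. The probability of the remaining closed set tends to $0$ by \eqref{ldp} and Lemma \ref{upper}. Indeed, replacing $G$ by $G_j$ changes both $\e\log\mathcal Z^\e$ and $u_G(x)$ by at most $\|G_j-G\|_\infty$.
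\end{proof}

\section{The Mean Field Game system: failure of selection}

\subsection{Mild solutions and viscous equilibria}

We now let the terminal cost $G(x,m)$ depend on the population. Following \cite{CC}, an \emph{equilibrium} is a probability measure $\eta$ on arcs, with $e_0\sharp\eta=m_0$, supported by arcs which are optimal for the terminal cost $G(\cdot,e_T\sharp\eta)$. The associated \emph{mild solution} consists of the value function $u$ and the flow $m(t)=e_t\sharp\eta$.

Likewise, a \emph{viscous equilibrium} is a flow $m^\e$ such that
\[
m^\e(t)=e_t\sharp\int P^\e_{G^\e,x}\,m_0(dx),\qquad G^\e=G(\cdot,m^\e(T)),
\]
together with the corresponding function $u^\e$. Flows are compared in the distance $\sup_td_1(m(t),m'(t))$, where $d_1$ is the Kantorovich--Rubinstein distance.

\begin{theorem}\label{main}
Let $n\ge2$ and $T=5/2$. There are a bounded $C^\infty$ domain $\Omega\subset\R^n$, a compact set $K\subset\Omega$ with nonempty interior, and $g,\psi\in C_b^\infty(\R^n)$ with the following property. Let $0\le\kappa\le1/200$,
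\[
F=0,\qquad G(x,m)=g(x)-\psi(x)+\kappa\,\psi(x)\int\psi\,dm ,
\]
and let $m_0$ be any absolutely continuous probability measure supported in $K$. Then:
\begin{enumerate}
\item[(a)] All mild solutions have the same value function $u$. Their flows form an infinite-dimensional compact convex set $\mathcal M$, and they all solve \eqref{ce} with the same bounded continuous field $V$.
\item[(b)] For each $\e>0$ there is exactly one viscous equilibrium $(u^\e,m^\e)$, and $u^\e\to u$ pointwise in $[0,T]\times\Omega$.
\item[(c)] The set of cluster points of $m^\e$ as $\e\to0$ is exactly $\mathcal M$.
\end{enumerate}
\end{theorem}

These data satisfy all the assumptions of \cite[Section 4.1]{CCC}. The coupling is monotone, since
\[
\int\big(G(x,m)-G(x,m')\big)\,d(m-m')=\kappa\Big(\int\psi\,d(m-m')\Big)^2 .
\]
It has rank one: it will detect how far the players travel, but not which way they go.

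\begin{theorem}\label{planar}
Let $\Omega\subset\R^2$ be any bounded simply connected $C^\infty$ domain. There are $T>0$, a compact set $K\subset\Omega$ with nonempty interior, and $F,G\in C_b^\infty(\R^2)$, independent of $t$ and $m$, such that (a)--(c) hold for every absolutely continuous probability measure $m_0$ supported in $K$.
\end{theorem}

\subsection{A road with a fork}

Let $O_1,O_2\subset\R^2$ be the open unit discs with centers $o_1=(0,-1)$ and $o_2=(1/2,1)$. Their closures are disjoint, and they touch the horizontal axis from opposite sides. For $0\le\theta\le3/5$, consider the following unit speed curves issuing from the origin.
\begin{itemize}
\item $c^1_\theta$ starts to the right, follows $\partial O_1$ for a length $\theta$, and continues along the tangent line.
\item $c^2_\theta$ follows the axis up to $(1/2,0)$, then $\partial O_2$ for a length $\theta$, and continues along the tangent line.
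\item $c^0_\theta$ is the mirror image of $c^1_\theta$ in the vertical axis.
\end{itemize}
For $\theta>0$, on the final straight parts, each map $(\theta,s)\mapsto c^i_\theta(s)$ is a diffeomorphism onto its image. These images lie below the axis for $i=0,1$ and above it for $i=2$.

Let $x=c^0_\alpha(r)$ and $y=c^i_\theta(s)$, $i\in\{1,2\}$, be points on such final parts. The \emph{road} from $x$ to $y$ runs backwards along $c^0_\alpha$ to the origin, and then along $c^i_\theta$. It is of class $C^{1,1}$ and avoids both discs. Its length is $r+s$, of which $\alpha+\theta$ lies on the circles.

\begin{lemma}\label{road}
If $r+s<\pi$, the road is the unique shortest path from $x$ to $y$ in $\R^2\setminus(O_1\cup O_2)$.
\end{lemma}

\begin{proof}
Parametrize the road $\g$ and a competitor $\g+z$ with constant speed on $[0,r+s]$. Where $\g$ follows $\partial O_i$, we have $\ddot\g=-(\g-o_i)$. There the inequality $|\g+z-o_i|\ge1$ gives $-2\langle\ddot\g,z\rangle\ge-|z|^2$. Elsewhere $\ddot\g=0$. Hence
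\[
\int|\dot\g+\dot z|^2-\int|\dot\g|^2\ge\int|\dot z|^2-\int|z|^2 ,
\]
which is positive for $z\ne0$ by Wirtinger's inequality.
\end{proof}

We can now define the domain. Write $x=(x',x'')\in\R^2\times\R^{n-2}$, the second factor being absent if $n=2$. Let $\Omega'=B_3\setminus(\overline O_1\cup\overline O_2)$, where $B_3$ is the disc of radius $3$ about the origin, and let $b'$ be a defining function for $\Omega'$ as in Section 2. Take a smooth unbounded function $\varpi$ with $\varpi=0$ on $[0,n]$ and $\varpi'>0$ on $(n,\infty)$. Then
\[
\Omega=\{x:\ b'(x')>\varpi(|x''|)\}
\]
is a smooth bounded domain. It is contained in $\Omega'\times\R^{n-2}$, and coincides with that set for $|x''|\le n$. Put
\begin{align*}
K&=\big\{c^0_\alpha(r):\ |\alpha-\tfrac12|\le\tfrac1{10},\ |r-1|\le\tfrac1{20}\big\}\times[-1,1]^{n-2},\\
Y^i&=\big\{c^i_\theta(s):\ |\theta-\tfrac12|<\tfrac1{10},\ |s-\tfrac32|<\tfrac15\big\}\times\{|y''|<n\}\qquad(i=1,2).
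\end{align*}
We regard $\alpha,r$ as functions on $K$, and $\theta,s$ as functions on $Y=Y^1\cup Y^2$. The \emph{label} of $y\in Y$ is $\sigma(y)=(s(y),y'')$. Let
\[
Q=[\tfrac75,\tfrac85]\times[-1,1]^{n-2},\qquad\theta_-=\tfrac9{20},\qquad\theta_+=\tfrac12,
\]
\[
Y_0=\{y\in Y:\ \theta_-\le\theta(y)\le\theta_+,\ \sigma(y)\in Q\}.
\]
Choose $\chi\in C_c^\infty(Y)$ with $0\le\chi\le1$ and $\chi=1$ on $Y_0$, and set $\psi=\chi s$. Since $0\le\psi\le2$, the terminal cost in Theorem \ref{main} always has the form
\[
G(\cdot,m)=g-v\psi,\qquad v=1-\kappa\int\psi\,dm\in\mathcal V:=[\tfrac{99}{100},1].
\]
For $x\in K$ and $v\in\mathcal V$, let $\sigma^v(x)=(vT-r(x),x'')$, which belongs to $Q$. Preimages of null sets under $\sigma^v$ are null. If $y\in Y$ and $\sigma(y)=\sigma^v(x)$, we denote by $\g_{x,y}$ the arc which follows the road from $x'$ to $y'$ at speed $v$, keeping $x''$ fixed.

\begin{lemma}\label{opt}
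Let $g\ge0$ have a zero set $Z\subset Y_0$ with $\sigma(Z)=Q$. Then, for $x\in K$ and $v\in\mathcal V$,
\[
\Gamma_{g-v\psi}[x]=\{\g_{x,y}:\ y\in Z,\ \sigma(y)=\sigma^v(x)\},\qquad
\Theta(\g_{x,y})=2^{-1/3}a\,v^{1/3}\big(\alpha(x)+\theta(y)\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{road}, an arc from $x$ to $y\in Y$ costs at least
\[
\frac{(r+s)^2+|x''-y''|^2}{2T}-vs+g(y)=vr-\frac{v^2T}2+\frac{(r+s-vT)^2+|x''-y''|^2}{2T}+g(y).
\]
So the cost is at least $vr-v^2T/2$, with equality exactly for the arcs listed. This number is negative, whereas arcs ending outside $Y$ have nonnegative cost. Finally, $\lambda_{\g_{x,y}}=v^2$ during a time $(\alpha+\theta)/v$, and it vanishes at almost all other times.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent\underline{Step 1. Construction of $g$.}
Consider the intersections with $Q$ of finite unions of closed rational boxes. List them as $E_1,E_2,\dots$, so that each occurs infinitely often. For such a set $E$, the set $\partial E:=E\cap\overline{Q\setminus E}$ is null. Let $\theta_k=\theta_+-(\theta_+-\theta_-)/k$ and
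\begin{align*}
S&=\{y\in Y_0:\ \theta=\theta_+\},\\
S_k&=\{y\in Y^1:\ \theta=\theta_k,\ \sigma\in E_k\}\cup\{y\in Y^2:\ \theta=\theta_k,\ \sigma\in\overline{Q\setminus E_k}\}.
\end{align*}
The compact sets $Z_k=S\cup\bigcup_{l\ge k}S_l$ decrease to $S$. Choose $h_k\in C_b^\infty(\R^n)$ with $h_k\ge0$, $\{h_k=0\}=Z_k$ and $\|h_k\|_{C^k}\le1$. We shall take
\[
g_k=\sum_{l\le k}c_lh_l,\qquad g=\sum_{l\ge1}c_lh_l,\qquad c_1=1,\quad 0<c_{l+1}\le c_l/2 .
\]
Then $g\in C_b^\infty$, the zero set of $g_k$ is $Z_k$, and that of $g$ is $S$.

For $x\in K$ and $v\in\mathcal V$, let $\hat\g^{k,v}_x=\g_{x,y}$, where $y\in S_k$ has label $\sigma^v(x)$. We take $y\in Y^1$ if $\sigma^v(x)\in E_k$, and $y\in Y^2$ otherwise. Suppose that $c_1,\dots,c_k$ have been chosen. We claim that
\begin{equation}\label{claim}
\Delta_k(\e):=\sup_{v\in\mathcal V}\int_K\int\|X-\hat\g^{k,v}_x\|\,P^\e_{g_k-v\psi,x}(dX)\,dx\longrightarrow0\quad\text{as }\e\to0 .
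\end{equation}
Indeed, let $\e_j\to0$ and $v_j\to v$. For a.e.\ $x$ we have $\sigma^v(x)\notin\partial E_k$. For such $x$, the optimal arcs $\hat\g_x^{k,v_j}$ converge to $\hat\g_x^{k,v}$. By Lemma \ref{opt}, this limit is the unique minimizer of $\Theta$ on $\Gamma_{g_k-v\psi}[x]$. Theorem \ref{sel}(ii) and dominated convergence prove \eqref{claim}.

Choose $\e_k<1/k$ with $\Delta_k(\e_k)\le k^{-2}$, and then $c_{k+1}\le\min\{c_k,\e_k\}/2$. This defines $g$, independently of $\kappa$ and $m_0$, and $0\le g-g_k\le\e_k$. Hence $P^{\e_k}_{g-v\psi,x}\le3\,P^{\e_k}_{g_k-v\psi,x}$, and
\begin{equation}\label{key}
\sup_{v\in\mathcal V}\int_K\int\|X-\hat\g^{k,v}_x\|\,P^{\e_k}_{g-v\psi,x}(dX)\,dx\le\frac3{k^2}.
\end{equation}

\smallskip\noindent\underline{Step 2. Mild solutions.}
By Lemma \ref{opt}, the cost $g-v\psi$ has exactly two optimal arcs from each $x\in K$, one ending in $Y^1$ and the other in $Y^2$. At both endpoints $\psi=vT-r(x)$. So the parameter $v$ of any equilibrium satisfies
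\begin{equation}\label{vstar}
v=1-\kappa\Big(vT-\int r\,dm_0\Big).
\end{equation}
This equation has a single solution $v_*$, and $v_*\in\mathcal V$. In particular $u$ is unique. Write $\g^1_x,\g^2_x$ for the two optimal arcs when $v=v_*$, and $\sigma_*=\sigma^{v_*}$. The equilibria are precisely the measures
\[
\eta=\int_K\big[\pi(x)\,\delta_{\g^1_x}+(1-\pi(x))\,\delta_{\g^2_x}\big]\,m_0(dx),\qquad\pi:K\to[0,1]\text{ Borel}.
\]

The arcs $\g^1_x$ and $\g^2_x$ coincide until they reach the fork. The time at which they reach it, and their positions afterwards, depend only on $\sigma_*(x)$. Thus, for each $t$ and each continuous $f$, the difference $f(\g^1_x(t))-f(\g^2_x(t))$ is a continuous function of $\sigma_*(x)$.

Let $\nu=\sigma_*\sharp m_0$, which is absolutely continuous, and write $\sigma_*\sharp(\pi m_0)=p\,\nu$. It follows that the flow of $\eta$ depends only on $p$, and we denote it by $m^p$. Conversely, $m^p(T)$ determines $p$ up to $\nu$-null sets. Every Borel function $p:Q\to[0,1]$ occurs, by taking $\pi=p\circ\sigma_*$. The map $p\mapsto m^p$ is affine. It is also continuous for the weak-$*$ topology of $L^\infty(Q)$, because the flows are equi-Lipschitz in time. Hence $\mathcal M=\{m^p\}$ is compact, convex and infinite-dimensional.

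By \cite[Theorem 4.5]{CCC}, each $m^p$ solves \eqref{ce} with a bounded continuous field which is given on its support by a formula involving only $u$. Since $m^p\le2m^{1/2}$, the field associated with $m^{1/2}$ serves for every $p$. This proves (a).

\smallskip\noindent\underline{Step 3. Viscous equilibria.}
These correspond to the fixed points of the continuous map
\[
v\longmapsto1-\kappa\int_K\int\psi(X_T)\,P^\e_{g-v\psi,x}(dX)\,m_0(dx)
\]
from $\mathcal V$ to itself. The derivative of the inner integral with respect to $v$ is $\e^{-1}$ times the variance of $\psi(X_T)$. So the map is nonincreasing, and it has exactly one fixed point $v_\e$.

Suppose that $v_\e\to v$ along a sequence $\e\to0$. By Theorem \ref{sel}(ii), the inner integral tends to $vT-r(x)$ for each $x\in K$. So $v$ solves \eqref{vstar}, and we conclude that $v_\e\to v_*$. Replacing $v_\e$ by $v_*$ changes $u^\e$ by at most $2|v_\e-v_*|$. Theorem \ref{sel}(i), applied on $[t,T]$, now gives (b).

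\smallskip\noindent\underline{Step 4. Cluster points.}
By Theorem \ref{sel}(ii), for each $x\in K$ the law $P^\e_{g-v_\e\psi,x}$ concentrates on $\{\g^1_x,\g^2_x\}$. Let $\pi_\e(x)$ be the probability that $X_T\in Y^1$ under this law. By dominated convergence, the distance between $m^\e$ and the mild flow with weight $\pi_\e$ tends to $0$. So every cluster point belongs to $\mathcal M$.

For the converse, fix one of the listed sets $E$, and let $k\to\infty$ through the indices with $E_k=E$. We have $\theta_k\to\theta_+$ and $v_{\e_k}\to v_*$. If $\sigma_*(x)\notin\partial E$, it follows that $\hat\g^{k,v_{\e_k}}_x$ converges to $\g^1_x$ when $\sigma_*(x)\in E$, and to $\g^2_x$ otherwise. By \eqref{key}, the expected distance between $X$ and this limit tends to $0$ in $L^1(K)$. Since it is bounded and $m_0$ is absolutely continuous, it also tends to $0$ in $L^1(m_0)$. Therefore $m^{\e_k}\to m^{\mathbf 1_E}$.

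The functions $\mathbf 1_E$ are weak-$*$ dense in $L^\infty(Q;[0,1])$, and the set of cluster points is closed. So it contains all of $\mathcal M$, which proves (c).\qed

\begin{remark}
Minimizing $\Theta$ can be a true restriction. Take $\kappa=0$ and let $g\ge0$ vanish exactly on $Y_0\cap Y^1$. Every player in $K$ then has a one-parameter family of optimal arcs. By Corollary \ref{conv}, $m^\e$ converges to the solution in which everyone leaves the circle at the smallest angle $\theta_-$. No other mild solution is a viscous limit.
\end{remark}

\begin{remark}
Even when the mild solution is unique, there is no rate of convergence for $m^\e$ valid for all smooth data. Take $\kappa=0$ and $m_0$ with bounded density. Repeat Step 1 with $E_k=Q$ for all $k$, and with $S$ replaced by $S\cap Y^1$. Then the mild solution is unique and $m^\e\to m$. However, ${\rm dist}(S_k,S)\ge c/k$ for some $c>0$, so \eqref{key} gives $d_1(m^{\e_k}(T),m(T))\ge c/k-C/k^2$. The numbers $\e_k$ can be made to decrease as fast as we wish.
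\end{remark}

\subsection{Proof of Theorem \ref{planar}}

We transplant the fork by a conformal map. Consider the simple arc formed by $c^0_{1/2}([0,1])$ and the segment from the origin to $(3/2,0)$. Remove $\overline O_1\cup\overline O_2$ from a thin neighborhood of this arc, and round off the corners. This gives a smooth bounded simply connected domain $\Omega^*$, whose closure is a neighborhood of the arc in $\R^2\setminus(O_1\cup O_2)$. By the Riemann mapping theorem and the Kellogg--Warschawski theorem \cite[Chapter 3]{Po}, there is a conformal map $f:\Omega\to\Omega^*$ which extends to a $C^\infty$ diffeomorphism of the closures. Let $F$ be a smooth extension of $|f'|^2/2$. Then
\begin{equation}\label{jac}
A[\g]\ge\int_0^T|f'(\g)||\dot\g|\,dt={\rm length}(f\circ\g),
\end{equation}
with equality if and only if $|\dot\g|=|f'(\g)|$ a.e. We call this the \emph{natural speed}.

For a small $\theta_+>0$, let
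\[
Y^i=f^{-1}\big\{c^i_\theta(s):\ 0<\theta<2\theta_+,\ |s-1|<\tfrac15\big\},\qquad Y=Y^1\cup Y^2 .
\]
The label $\sigma(y)$ of $y\in Y^i$ is now the time needed to go from the fork to $y$, along $f^{-1}\circ c^i_\theta$, at natural speed. It is continuous in $(\theta,s)$, strictly increasing in $s$, and has the same limit for $i=1,2$ as $\theta\to0$. So, if $\theta_+$ is small, there is a compact interval $Q$ such that $(\theta,\sigma)\in[\theta_+/2,\theta_+]\times Q$ parametrizes a compact subset of each $Y^i$. Let $Y_0$ be the union of these two subsets, and $\theta_-=\theta_+/2$.

Let $K$ be a small closed ball about $x_0=f^{-1}(c^0_{1/2}(1))$. Write $f(x)=c^0_\alpha(r)$ for $x\in K$, and let $t(x)$ be the time needed to reach the fork from $x$ at natural speed. Choose $T$ so that $T-t(x_0)$ is the midpoint of $Q$. Shrinking $K$, we may assume that $\sigma_*(x):=T-t(x)$ belongs to $Q$ for all $x\in K$. For fixed $\alpha$, the function $t$ is bi-Lipschitz in $r$. So preimages of null sets under $\sigma_*$ are null.

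Take $\chi\in C_c^\infty(Y)$ with $0\le\chi\le1$ and $\chi=1$ on $Y_0$, and set $G=g-\chi s+2(1-\chi)$. Let $g\ge0$ have a zero set $Z\subset Y_0$ with $\sigma(Z)=Q$. By \eqref{jac} and Lemma \ref{road}, an arc from $x\in K$ to $y\in Y$ costs at least $r(x)+g(y)$. Arcs ending outside $Y$ cost at least $2>r(x)$. Hence the optimal arcs from $x$ are exactly the preimages $\g_{x,y}$ of the roads, run at natural speed, with $y\in Z$ and $\sigma(y)=\sigma_*(x)$.

It remains to compute $\Theta$. On a boundary piece of $\g_{x,y}$, with unit tangent $\mathsf t$,
\[
q_\g=|f'|^2\big(\langle D^2b\,\mathsf t,\mathsf t\rangle+\langle Db,D\log|f'|\rangle\big).
\]
By the transformation law for curvature under conformal maps, the bracket equals $|f'|$ times the curvature of the image, which is a unit circle. So $\lambda_\g=|f'|^3$, and $\lambda_\g^{2/3}dt=|f'|^2dt$ is arclength on the image. Therefore
\[
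\Theta(\g_{x,y})=2^{-1/3}a\,\big(\alpha(x)+\theta(y)\big).
\]
We have recovered the conclusions of Lemma \ref{opt}. The arcs $\g_{x,y}$ depend continuously on $(x,y)$, and they reach the fork at time $T-\sigma_*(x)$, after which they depend only on $y$. Steps 1--4 of the previous proof therefore apply, with $\mathcal V$ reduced to one point and no fixed point equation to solve.\qed

\section{Appendix: proofs of Lemmas \ref{reg} and \ref{stab}}

\begin{proof}[Proof of Lemma \ref{reg}]
Let $y=b(\g)$ and $\mathcal C=\{t\in(t_1,t_2):y(t)=0\}$. For $\xi\in H^1$ with compact support in $(t_1,t_2)$, put
\[
\ell(\xi)=\int\big(\langle\dot\g,\dot\xi\rangle+\langle DF(t,\g),\xi\rangle\big)dt .
\]
Suppose that $\langle Db(\g),\xi\rangle\ge0$ on $\mathcal C$. Let $\chi\ge0$ be a cutoff equal to $1$ on the support of $\xi$. For $\delta>0$, the arc $\g+h(\xi+\delta\chi Db(\g))$ stays in $\Ob$ for all small $h>0$. Hence $\ell(\xi)\ge0$.

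It follows that $\chi\mapsto\ell(\chi Db(\g))$ is a nonnegative Radon measure $\mu$ carried by $\mathcal C$. It also follows that $\ell$ vanishes on $\xi-\langle Db(\g),\xi\rangle Db(\g)$ for every $\xi$. Thus
\[
\ddot\g=DF(t,\g)-Db(\g)\mu,\qquad\ddot y=q_\g-\mu
\]
in the sense of distributions. In particular $\dot\g$ is locally bounded, and $y$ is locally semiconcave.

Since $y\ge0$, the function $y$ is differentiable, with zero derivative, at every point of $\mathcal C$. Therefore $\mu([s,t])=\int_s^tq_\g$ for all $s\le t$ in $\mathcal C$, and $\mu$ has a locally bounded density. As $\ddot y=0$ a.e.\ on $\mathcal C$, this density equals $q_\g$ there. This proves \eqref{EL}.

Finally, $\lambda_\g\dot y=0$ a.e., so $\frac d{dt}\frac12|\dot\g|^2=\langle DF,\dot\g\rangle$. Hence the speed is Lipschitz with constant $\|DF\|_\infty$. It is then bounded, and so is $\ddot\g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}]
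On an interval where $q_\g>0$, the function $b(\g)$ is convex by \eqref{EL}, so its zero set is an interval. This proves the first assertion.

If (a) failed, there would be a subsequence and times $t_j\to t$ with $\lambda_{\g_j}(t_j)>\Lambda(t_j)>0$. Then $b(\g(t))=0$ and $q_\g(t)\ge\Lambda(t)$, which contradicts $\Lambda>\lambda_\g$.

For (b), let $I\subset\mathcal I_\g$ be a compact interval, and let $r>0$ be such that $I'=I+[-r,r]\subset\mathcal I_\g$. For some $c>0$ and all large $j$, we have $q_{\g_j}\ge c$ on $I'$. Suppose that $y_j=b(\g_j)$ is positive at some $t\in I$. Move from $t$ in a direction in which the derivative of $y_j$ at $t$ is nonnegative. By \eqref{EL}, $y_j$ stays positive and is at least $cr^2/2$ at distance $r$. This is impossible for large $j$, because $y_j\to0$ uniformly on $I'$. So $y_j=0$ on $I$, and there $\lambda_{\g_j}=q_{\g_j}\to q_\g=\lambda_\g$ uniformly.

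At a time where $\lambda_\g=0$, either $b(\g)>0$ or $q_\g\le0$, and in both cases $\lambda_{\g_j}\to0$. Together with (b), this gives $\lambda_{\g_j}\to\lambda_\g$ a.e., and (c) follows by dominated convergence.
\end{proof}

\end{document}
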